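# Sharp Limits of Joint-likelihood Information Criteria under a Loose Constraint in Logistic and Poisson Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The information criterion of Chen and Li (2022) selects the number of factors by maximizing a joint likelihood over parameters of norm at most $C$. Its consistency is known for bounded $C$, while practitioners are advised to take $C$ large. This paper determines the cost of letting $C$ diverge in logistic and Poisson factor models with bounded true parameters and a fixed number $K^*\ge2$ of factors. For a complete $N\times N$ data matrix, the squared factor strength that guarantees consistency rises from $N$ to $N\min(C^2,N^{1/3})$, up to logarithmic factors. If $C\ge N^{1/4}$ and the squared strength is at least $N^\gamma$, where $(2q+2)/(2q+1)<\gamma\le 2q/(2q-1)$ for an integer $q\ge2$, the criterion retains at least $\lceil K^*/q\rceil$ factors, and exactly that many in the worst case. In the logistic model with sufficiently many candidate dimensions, no other penalty improves the threshold for consistency by more than a logarithmic factor. Rectangular matrices and missing entries are also covered.

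**Keywords:** Generalized latent factor model; Information criteria; Joint maximum likelihood; Lower bound; Weak factors

## 1 Introduction

Generalized latent factor models describe an $N\times J$ matrix of binary or count responses through a low-rank matrix of natural parameters. An exploratory analysis begins by choosing the number of factors. For linear models this can be done with the information criteria of Bai and Ng (2002). Chen and Li (2022) extended that approach to exponential families through a joint-likelihood-based information criterion (JIC), which has since been adopted in other factor methods (Mauri and Dunson, 2024). With complete data and a suitable penalty, the JIC is consistent once the smallest non-zero singular value $\sigma$ of the true matrix satisfies $\sigma^2\gg\max(N,J)$.

The JIC is computed from the estimator of Chen et al. (2019), which restricts every factor and loading vector to a ball of radius $C$. The theory requires $C$ to stay bounded and to exceed the unknown norms of the true parameters. Chen and Li (2022, Appendix D) found little sensitivity to $C$ in simulations and recommend starting from a large value. It is therefore natural to ask whether the boundedness of $C$ can be dropped. Later work does not appear to settle this question. Huang and Gu (2026) allow weak factors but study estimation and inference under incoherence. Wang and Wang (2026) select the rank of a binary network when all factors are strong. Chardon et al. (2026) characterize the unconstrained likelihood ratio in logistic regression, which concerns models that contain the truth.

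This paper shows that the boundedness of $C$ cannot be replaced by any rate of divergence, and finds the factor strength that is needed instead. We consider logistic and Poisson responses, bounded true parameters and a fixed number of factors. A large $C$ lets a model with too few factors concentrate its error on a small set of entries, where the log-likelihood charges for the error only linearly. For complete square data without a constraint, two factors can then be mistaken for one up to squared strength $N^{4/3}$, three up to $N^{6/5}$, four up to $N^{8/7}$, and so on. We prove that each of these exponents is sharp. For the logistic model we also give a necessary and sufficient condition for some penalty to be consistent.

## 2 Joint-likelihood-based Information Criterion

### 2.1 Logistic and Poisson Factor Models

The responses $y_{ij}$ are independent, with mass functions proportional to $\exp\{y\,m_{ij}-b(m_{ij})\}$ relative to a fixed base measure. Here $b(x)=\log(1+e^x)$ in the logistic model and $b(x)=e^x$ in the Poisson model. For $1\le C\le\infty$, let $\mathcal M_K(C)$ be the set of matrices $M=(m_{ij})$ of the form
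$$
m_{ij}=d_j+A_j^TF_i,\qquad F_i,A_j\in\mathbb R^K,\qquad 1+\|F_i\|^2\le C^2,\quad d_j^2+\|A_j\|^2\le C^2 .
$$
Their entries satisfy $|m_{ij}|\le C^2$. The true matrix is $M^*$.

The entry $y_{ij}$ is observed when $\omega_{ij}=1$. The indicators $\omega_{ij}$ are mutually independent and independent of the responses. Write $p_{ij}=\Pr(\omega_{ij}=1)$, $p_{\min}=\min p_{ij}$, $n=\sum\omega_{ij}$ and $n^*=E(n)$.

### 2.2 The Criterion

Define
$$
l(M)=\sum_{i,j}\omega_{ij}\{y_{ij}m_{ij}-b(m_{ij})\},\qquad l^*=l(M^*),\qquad \hat l_K=\sup_{M\in\mathcal M_K(C)}l(M).
$$
The selected number $\hat K$ minimizes $\mathrm{JIC}(K)=-2\hat l_K+v(n,N,J,K)$ over $1\le K\le K_{\max}$. Writing $\vee$ and $\wedge$ for maximum and minimum, the penalty recommended by Chen and Li (2022) is
$$
v(n,N,J,K)=K(N\vee J)\log\{n/(N\vee J)\}.\tag{1}
$$

## 3 Theoretical Results

Limits are taken along a sequence with $N,J\to\infty$. The quantities $C$, $p_{ij}$, $M^*$ and $\sigma$ may vary along it, and $C=\infty$ is allowed. The following assumptions are required for all large $N$ and $J$.

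**Assumption 1.** $M^*\in\mathcal M_{K^*}(C_0)$, where $K^*$ and $C_0$ are fixed, $1\le K^*\le K_{\max}$ and $C_0\le C$.

**Assumption 2.** The $(K^*+1)$th singular value satisfies $\sigma_{K^*+1}(M^*)\ge\sigma>0$.

Let $U\Sigma V^T$ be the compact singular value decomposition of the column-centred version of $M^*$, and let $U_i$ and $V_j$ be the rows of $U$ and $V$. Put
$$
T=(NJ)^{1/2}/\sigma,\qquad \chi=\sigma\max_i\|U_i\|\max_j\|V_j\| .
$$
The proof of Theorem 1 shows that $1\vee\chi=O(T)$. Set $\lambda=1$ in the logistic model and $\lambda=\log\log\{16+n^*/(N\vee J)\}$ in the Poisson model.

We first bound the gain from overfitting, uniformly in $C$.

**Proposition 1.** *Under Assumption 1, for arbitrary $p_{ij}$,*
$$
\sup_{K\ge1}K^{-1}(\hat l_K-l^*)=O_p\{\lambda(N\vee J)\}.
$$

The next theorem bounds from below the likelihood lost by using too few factors.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $N\vee J=o(p_{\min}\sigma^2)$. Let $K$ and $q$ be positive integers with $qK<K^*$. There is a constant $c>0$, depending only on $K^*$ and $C_0$, such that*
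$$
\hat l_{K^*}-\hat l_K\ \ge\ \frac{c\,p_{\min}\sigma^2}{C^2\wedge(1\vee\chi)^{1/q}}-O_p\{\lambda(N\vee J)\}.\tag{2}
$$
*The same bound holds with $T$ in place of $1\vee\chi$.*

The converse results use the regime
$$
p_{ij}=p\ \text{ for all } i,j,\qquad C\to\infty,\qquad N\vee J\le\sigma^2=o(NJ).\tag{3}
$$

**Theorem 2.** *Assume (3), and fix positive integers with $K\le K^*\le(q+1)K$. There are true matrices with $|m^*_{ij}|\le1$, satisfying Assumptions 1 and 2 with $C_0=2$, for which*
$$
\hat l_{K^*}-\hat l_K=O_p\Big\{\frac{p\,\sigma^2}{(C^2\wedge T)^{1/q}}+\lambda(N\vee J)\Big\}.\tag{4}
$$

**Remark 1.** For $K<K^*$, both theorems apply with $q=\lceil K^*/K\rceil-1$. Their leading terms, written in terms of $T$, agree for every $C$ when $q=1$. They agree for every $q$ when $C^2\ge T$.

These bounds determine the behaviour of the criterion.

**Theorem 3.** *Let $v(n,N,J,K)=Ku$, where $u=u(n,N,J)$ satisfies $u/\{\lambda(N\vee J)\}\to\infty$ in probability. Fix a positive integer $q$.*

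*(a) If Assumptions 1 and 2 hold and $u=o_p\{p_{\min}\sigma^2/(C^2\wedge T^{1/q})\}$, then*
$$
\Pr(\lceil K^*/q\rceil\le\hat K\le K^*)\to1 .
$$
*Here $T$ may be replaced by $1\vee\chi$.*

*(b) If (3) holds and $p\sigma^2/(C^2\wedge T)^{1/q}=o_p(u)$, then for each fixed $K^*\le K_{\max}$ there are true matrices satisfying Assumptions 1 and 2 with $C_0=2$ for which*
$$
\Pr\{\hat K\le\lceil K^*/(q+1)\rceil\}\to1 .
$$

The penalty (1) meets the first condition on $u$ in both models whenever $n^*/(N\vee J)\to\infty$. Under uniform sampling, the conditions in (a) and (b) with $q=1$ say that $\sigma^2$ is of larger or smaller order, respectively, than
$$
\sigma_c^2(u)=\frac up\min\Big\{C^2,\Big(\frac{n^*}{u}\Big)^{1/3}\Big\}.\tag{5}
$$

**Corollary 1.** *Let $N=J$, let the data be complete, and use the penalty (1). Put*
$$
\sigma_c^2=N\log N\,\min\{C^2,(N/\log N)^{1/3}\}.
$$
*If $\sigma^2/\sigma_c^2\to\infty$, then $\Pr(\hat K=K^*)\to1$ under Assumptions 1 and 2. If $C\to\infty$, $K^*\ge2$ and $N\le\sigma^2=o(\sigma_c^2)$, then $\Pr(\hat K<K^*)\to1$ for some true matrices satisfying those assumptions.*

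**Corollary 2.** *In the same setting, let $C\ge N^{1/4}$ and $\sigma^2=N^\gamma$, where*
$$
\frac{2q+2}{2q+1}<\gamma\le\frac{2q}{2q-1}
$$
*for an integer $q\ge2$. Under Assumptions 1 and 2, $\Pr(\hat K\ge\lceil K^*/q\rceil)\to1$. For some true matrices satisfying those assumptions, $\Pr(\hat K=\lceil K^*/q\rceil)\to1$.*

**Remark 2.** Theorem 3 of Chen and Li (2022) gives consistency for $\sigma^2\gg N\log N$ in this setting when $C=O(1)$. By Corollary 1, that conclusion fails for every sequence $C\to\infty$, however slowly it diverges. On the same data, the criterion can be correct with $C=2$ and incorrect with a diverging $C$, each with probability tending to one.

**Remark 3.** If either $\max_i\|U_i\|^2=O(1/N)$ or $\max_j\|V_j\|^2=O(1/J)$, then $\chi=O(1)$ by (8) below. Theorem 3(a) then gives consistency for $p_{\min}\sigma^2\gg u$, even with $C=\infty$. This is in line with the insensitivity to $C$ that Chen and Li (2022) observed with uniformly drawn factors and loadings. The additional strength is needed only when both individuals and variables have uneven leverage.

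The last theorem allows arbitrary penalties, including those that are nonlinear in $K$ and those tuned to a constant multiple of $N\vee J$.

**Theorem 4.** *There is an absolute constant $K_0$ with the following property. Consider the logistic model under (3), with $n^*/(N\vee J)\to\infty$ and a fixed $K_{\max}\ge K_0$. A penalty $v(n,N,J,K)$ giving $\Pr(\hat K=K^*)\to1$ for every sequence of true matrices that satisfies Assumptions 1 and 2, with any $K^*$ and $C_0$, exists if and only if*
$$
\frac{N\vee J}{p}\min\Big\{C^2,\Big(\frac{n^*}{N\vee J}\Big)^{1/3}\Big\}=o(\sigma^2).\tag{6}
$$

## 4 Examples

The following special cases of the construction in Theorem 2 have $N=J$ and complete data. We omit the intercepts.

**Example 1.** Take two groups of individuals, of sizes $\alpha$ and $\alpha\tau^2$, and two groups of variables of the same sizes. Consider the block-constant matrices
$$
W=-\begin{pmatrix}0&1\\1&\tau^{-1}\end{pmatrix},\qquad 
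\widetilde W=-\begin{pmatrix}\tau&1\\1&\tau^{-1}\end{pmatrix}.
$$
In an educational test, $W$ describes a small group that finds the ordinary items hard, together with a few items that are hard only for the larger group.

Both non-zero singular values of $W$ are of order $\alpha\tau$. The matrix $\widetilde W$ has rank one and differs from $W$ in only $\alpha^2$ entries. Its squared error is $\alpha^2\tau^2$, but its expected loss of log-likelihood is at most $\alpha^2\tau$. With $\alpha\asymp\tau\asymp N^{1/3}$, the squared strength is of order $N^{4/3}$ and the loss is $O(N)$, which is below the penalty (1).

**Example 2.** With groups of sizes $\alpha$, $\alpha\tau^2$ and $\alpha\tau^4$, take
$$
W=-\begin{pmatrix}0&0&1\\0&1&\tau^{-1}\\1&\tau^{-1}&\tau^{-2}\end{pmatrix},\qquad 
\widetilde W=-\begin{pmatrix}\tau^2&\tau&1\\\tau&1&\tau^{-1}\\1&\tau^{-1}&\tau^{-2}\end{pmatrix}.
$$
For $\alpha\asymp\tau\asymp N^{1/5}$, three factors of squared strength of order $N^{6/5}$ are replaced by one at a loss of $O(N)$.

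The mechanism has relatives in numerical linear algebra. A low-rank fit can diverge on a missing entry (Gillis and Glineur, 2011), and low-rank approximation in entrywise $\ell_1$ norm can differ greatly from least squares (Song et al., 2017). Here the true entries must be bounded, and this restriction determines the exponents.

## 5 Further Discussion

The constant $C$ affects the power of the criterion even when the truth lies well inside the constraint. The effect depends on the likelihood. For complete Gaussian data without a constraint, the deviance increments are squared singular values of the centred data, and $\sigma^2\gg N\vee J$ remains sufficient with a suitable penalty. Our lower bounds concern joint-likelihood criteria with a diverging $C$ and are not information-theoretic. They give a reason to prefer the smallest $C$ that plausibly contains the truth.

Several questions remain open. The bounds (2) and (4) do not match when $q\ge2$ and $C^2=o(T)$, although the threshold for exact selection is sharp there. We do not know whether the factor $\lambda$ is needed in the Poisson model. We have not treated a diverging $K^*$ or measured the effect in finite samples.

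## Appendix A. Proof of Theoretical Results

The positive constants $c$ and $\kappa$ may change between occurrences. Unless called absolute, they may depend on $K^*$, $C_0$ and $q$.

### A.1 Proof of Proposition 1 and Theorem 1

Put $\Delta=M-M^*$ and $\ell_{ij}=y_{ij}\Delta_{ij}-b(m_{ij})+b(m^*_{ij})$. We use the identity
$$
l(M)-l^*=H(M)-Q(M),\tag{7}
$$
where
$$
H(M)=2\sum_{i,j}\omega_{ij}\log\frac{1+e^{\ell_{ij}}}2,\qquad Q(M)=2\sum_{i,j}\omega_{ij}\log\cosh\frac{\ell_{ij}}2\ \ge0 .
$$
Passing to $H$, which averages the fitted and true densities, is a standard device (van de Geer, 2000). The term $Q$ records the cost of large errors. The following lemma is proved in Appendix B.

**Lemma 1.** *Suppose that $|m_{ij}^*|\le B$ for a fixed $B\ge1$, and let*
$$
R=\sup_{K\ge1}K^{-1}\sup_{M\in\mathcal M_K(\infty)}H(M).
$$
*Then $R\vee0=O_p\{\lambda(N\vee J)\}$. In the logistic model, $\Pr\{R\le\kappa_0B(N\vee J)\}\to1$ for an absolute constant $\kappa_0$.*

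Proposition 1 follows from Lemma 1, (7) and $\hat l_{K^*}\ge l^*$.

We also need the density theorem for semi-algebraic graphs, which goes back to Alon et al. (2005).

**Lemma 2** (Fox et al., 2016, Corollary 1.2). *For every integer $d$ and $\eta>0$ there is $c(d,\eta)>0$ with the following property. Let $\mu,\nu$ be probability measures on finite sets, and let $P,P'$ be matrices of rank at most $d$ indexed by these sets. If $\{(a,j):P_{aj}\ge0,\ P'_{aj}\ge0\}$ has $\mu\times\nu$ measure at least $\eta$, then it contains a rectangle $\mathcal I\times\mathcal J$ with $\mu(\mathcal I),\nu(\mathcal J)\ge c(d,\eta)$.*

The cited result is stated for uniform measures. The weighted form follows by repeating points, distinguished by an unused coordinate, and approximating the weights by rationals.

**Proof of Theorem 1.** Let $r=K^*$, $B=C_0^2$ and $\tau=(1\vee\chi)^{1/q}$. Since $\hat l_{K^*}\ge l^*$, Lemma 1 and (7) reduce the claim to showing that, with probability tending to one,
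$$
\inf_{M\in\mathcal M_K(C)}Q(M)\ge c\,p_{\min}\sigma^2/(C^2\wedge\tau).
$$

*Step 1: leverage measures.* Centring is a rank-one perturbation that removes the intercepts. Hence $\Sigma$ is $r\times r$ with diagonal entries at least $\sigma$, and $\sum_iU_i=0$. Bounding the row and column norms of the centred matrix gives
$$
\sigma\|U_i\|\le2BJ^{1/2},\qquad \sigma\|V_j\|\le BN^{1/2}.\tag{8}
$$
Also $\sigma^2\le B^2NJ$. Thus $1\vee\chi\le2B^2T$, so the last assertion of the theorem follows from (2).

We remove the fitted intercepts by differencing rows. For an ordered pair $a=(i,i')$, put $w_a=U_i-U_{i'}$, so that $\sum_aw_aw_a^T=2NI_r$. Define
$$
\mu_a=\frac{\|w_a\|^2}{2Nr},\qquad \nu_j=\frac{\|V_j\|^2}{r},\qquad t_{aj}=\sigma\|w_a\|\|V_j\|\le2\tau^q .
$$
Both $\mu$ and $\nu$ are probability measures, and we discard their null atoms. The marginal of $\mu$ on $i$ is $\bar\mu_i=\|U_i\|^2/(2r)+1/(2N)$. By (8),
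$$
\max_i\bar\mu_i+\max_j\nu_j\le\kappa(N\vee J)/\sigma^2.\tag{9}
$$

*Step 2: a well-conditioned minor.* Fix $M\in\mathcal M_K(C)$. Draw $r$ pairs from $\mu$ and $r$ columns from $\nu$, all independently. On these indices form the $r\times r$ matrices
$$
G^*_{aj}=(m^*_{ij}-m^*_{i'j})/t_{aj},\qquad G_{aj}=(m_{ij}-m_{i'j})/t_{aj}.
$$
Then $\operatorname{rank}(G)\le K$ and $|G^*_{aj}|\le2B/t_{aj}$. Moreover $G^*=\Gamma_1(\Sigma/\sigma)\Gamma_2^T$, where the rows of $\Gamma_1$ and $\Gamma_2$ are the sampled unit vectors $w_a/\|w_a\|$ and $V_j/\|V_j\|$.

These rows are independent with second moment matrix $I_r/r$. Hence $E\{\det(\Gamma_k)^2\}=r!/r^r=:2\eta$. Since $\det(\Gamma_k)^2\le1$, both squared determinants are at least $\eta$ with probability at least $\eta^2$. The singular values of $\Gamma_k$ are at most $r^{1/2}$, so on this event
$$
\sigma_r(G^*)\ge\delta:=\eta r^{1-r}.
$$

*Step 3: an error at a moderate scale.* Work on that event. Put $t_0=4rB/\delta\ge2$, and let $w$ be the largest sampled $\|w_a\|$. Partition the sampled pairs into
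$$
\mathcal I_k=\{a:w\tau^{-k}<\|w_a\|\le w\tau^{1-k}\}\quad(1\le k<q),\qquad \mathcal I_q=\{a:\|w_a\|\le w\tau^{1-q}\}.
$$
Let $\mathcal J_k$ consist of the sampled columns with $\sigma w\|V_j\|\le t_0\tau^k$. Then $\mathcal J_q$ contains every sampled column. On $\mathcal S=\bigcup_k\mathcal I_k\times\mathcal J_k$ we have $t_{aj}\le t_0\tau$. Off $\mathcal S$ we have $t_{aj}>t_0$, and hence $|G^*_{aj}|\le\delta/(2r)$.

Let $G'$ equal $G$ on $\mathcal S$ and zero elsewhere. It is a sum of $q$ matrices of rank at most $K$, so it is singular because $qK<r$. Therefore $G'-G^*$ has spectral norm at least $\delta$, and one of its entries has modulus at least $\delta/r$. That entry must lie in $\mathcal S$. A union bound over the $r^2$ sampled positions gives
$$
(\mu\times\nu)\{t_{aj}\le t_0\tau,\ |\Delta_{ij}-\Delta_{i'j}|\ge\delta t_{aj}/r\}\ge\eta^2/r^2 .
$$

Both $\mu_a$ and $t_{aj}$ are symmetric in $i$ and $i'$. Thus, for some sign $\varepsilon\in\{-1,1\}$, the set
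$$
\{(a,j):t_{aj}\le t_0\tau,\ \varepsilon\Delta_{ij}\ge\delta t_{aj}/(2r)\}
$$
has measure at least $\eta^2/(4r^2)$. Its two defining inequalities involve matrices of rank at most $2r+2$. By Lemma 2 it contains a rectangle $\mathcal I\times\mathcal J$ with $\mu(\mathcal I)\nu(\mathcal J)\ge c_1$, where $c_1>0$ depends only on $r$. Since $|\Delta_{ij}|\le2C^2$, on this rectangle
$$
\varepsilon\Delta_{ij}\ge c\,t_{aj},\qquad t_{aj}\le\kappa(C^2\wedge\tau).\tag{10}
$$

*Step 4: responses that contradict the error.* Let $y^{(1)}=0$. Let $y^{(-1)}=1$ in the logistic model and $y^{(-1)}=\lceil e^B\rceil+1$ in the Poisson model. Define
$$
\xi_{ij}=\omega_{ij}1\{y_{ij}=y^{(\varepsilon)}\},\qquad Z_{ij}=\xi_{ij}/E(\xi_{ij}).
$$
Then $E(\xi_{ij})\ge cp_{\min}$. If $\xi_{ij}=1$ and $\varepsilon\Delta_{ij}\ge0$, convexity of $b$ gives
$$
-\ell_{ij}\ge\{b'(m^*_{ij})-y_{ij}\}\Delta_{ij}\ge c|\Delta_{ij}| .
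$$
We have $\log\cosh(x/2)\ge c\min(x^2,|x|)$. By (10), each $(a,j)\in\mathcal I\times\mathcal J$ with $\xi_{ij}=1$ therefore has $\log\cosh(\ell_{ij}/2)\ge ct_{aj}^2/(C^2\wedge\tau)$.

Each $i$ is the first member of at most $N$ pairs, and $t_{aj}^2=2Nr^2\sigma^2\mu_a\nu_j$. Consequently
$$
Q(M)\ge\frac{c\,p_{\min}\sigma^2}{C^2\wedge\tau}\sum_{a\in\mathcal I,\,j\in\mathcal J}\mu_a\nu_jZ_{ij}\ge\frac{c\,p_{\min}\sigma^2}{C^2\wedge\tau}(c_1-\mathcal D_\varepsilon),\tag{11}
$$
where
$$
\mathcal D_\varepsilon=\max_{z\in[-1,1]^J}\sum_i\Big|\sum_jY_{ij}z_j\Big|,\qquad Y_{ij}=\bar\mu_i\nu_j(Z_{ij}-1).
$$

The two variables $\mathcal D_{1}$ and $\mathcal D_{-1}$ do not depend on $M$. We bound them as in Gittens and Tropp (2009). Centre each row's term, symmetrize with independent signs $\epsilon_i$, and remove the absolute values by the contraction principle. This yields
$$
\begin{aligned}
E(\mathcal D_\varepsilon)&\le\sum_i\Big(\sum_jEY_{ij}^2\Big)^{1/2}+2E\max_z\sum_{i,j}\epsilon_iY_{ij}z_j\\
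&\le\sum_i\Big(\sum_jEY_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_iEY_{ij}^2\Big)^{1/2}.
\end{aligned}
$$
Since $EY_{ij}^2\le\kappa\bar\mu_i^2\nu_j^2/p_{\min}$, (9) bounds the last expression by $\kappa\{(N\vee J)/(p_{\min}\sigma^2)\}^{1/2}\to0$. With probability tending to one, both $\mathcal D_\varepsilon$ are at most $c_1/2$. Then (11) gives the required bound for all $M$ simultaneously. ∎

### A.2 Proof of Theorem 2

We first add intercepts to a given factor structure. Suppose that $W$ has rank $K^*$ and vanishes on the first $\lceil N/2\rceil$ rows and on the first $\lceil J/2\rceil$ columns. Let $d$ be the indicator of those columns, and put $M^*=1d^T+W$.

Subtract the average of the first $\lceil N/2\rceil$ rows from each remaining row. This operation has norm at most 2. It produces a block-diagonal matrix whose blocks are a matrix of ones and the remaining part of $W$. Hence
$$
\sigma_{K^*+1}(M^*)\ge\tfrac12\min\{\tfrac12(NJ)^{1/2},\ \sigma_{K^*}(W)\}.\tag{12}
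$$

Now set
$$
\tau=\Big\lfloor\Big(\frac{C^2\wedge T}{20K^*}\Big)^{1/q}\Big\rfloor,\qquad \alpha=\Big\lceil\frac{4N}{T\tau^q}\Big\rceil,\qquad \beta=\Big\lceil\frac{4J}{T\tau^q}\Big\rceil .
$$
Under (3), $\tau\to\infty$ and $T\tau^q\le T^2\le N\wedge J$. Thus $\alpha\le5N/(T\tau^q)$ and $\beta\le5J/(T\tau^q)$, and
$$
16\sigma^2\le\alpha\beta\tau^{2q}\le25\sigma^2,\qquad K^*\alpha\tau^{2q}\le N/4,\qquad K^*\beta\tau^{2q}\le J/4.\tag{13}
$$

Write $K^*=r_1+\dots+r_K$ with $1\le r_k\le q+1$. We construct $K$ blocks on disjoint rows and columns. Block $k$ has row groups $g=0,\dots,r_k-1$ of sizes $\alpha\tau^{2g}$ and column groups $h=q-r_k+1,\dots,q$ of sizes $\beta\tau^{2h}$. By (13), all blocks fit into the last halves of the rows and columns. On cell $(g,h)$ of a block, let
$$
\widetilde W_{ij}=-\tau^{q-g-h},\qquad W_{ij}=\widetilde W_{ij}\,1(g+h\ge q).
$$
All other entries are zero. Put $M^*=1d^T+W$ and $\widetilde M=1d^T+\widetilde W$.

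The entries of $M^*$ have modulus at most one. Take $F_i\in\mathbb R^{K^*}$ to be the indicator of the row group, or zero if there is none. The corresponding loadings satisfy $d_j^2+\|A_j\|^2\le\sum_{k\ge0}\tau^{-2k}\le2$. Hence $M^*\in\mathcal M_{K^*}(2)$.

In the orthonormal bases formed by the normalized group indicators, each block of $W$ equals $-(\alpha\beta)^{1/2}\tau^q$ times an anti-triangular matrix of ones. Up to a permutation, the inverse of that matrix is bidiagonal with entries $\pm1$, so its norm is at most 2. Therefore $\sigma_{K^*}(W)\ge2\sigma$, and Assumption 2 follows from (12).

Let $e_k$ denote the $k$th coordinate vector of $\mathbb R^K$. On block $k$, the matrix $\widetilde W$ has the factorization $F_i=\tau^{q/2-g}e_k$, $A_j=-\tau^{q/2-h}e_k$. Since $1+\tau^q\le C^2$, we have $\widetilde M\in\mathcal M_K(C)$.

Finally, $\widetilde M$ differs from $M^*$ only on cells with $g+h<q$, where $m^*_{ij}=0$. As $b$ is increasing,
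$$
l^*-l(\widetilde M)\le\sum_{i,j}\omega_{ij}y_{ij}|\widetilde W_{ij}-W_{ij}| .
$$
Each such cell contributes at most $p\alpha\beta\tau^{q+g+h}\le25p\sigma^2/\tau$ to the expectation of the non-negative right-hand side. There are at most $(K^*)^2$ cells. Markov's inequality and Proposition 1 give (4). ∎

### A.3 Proof of Theorem 3 and Corollaries 1 and 2

For $K>K^*$ we have $K\le(K^*+1)(K-K^*)$ and $\hat l_{K^*}\ge l^*$. Proposition 1 therefore gives $\Pr(\hat K>K^*)\to0$.

The hypothesis of (a) implies $N\vee J=o(p_{\min}\sigma^2)$. If $K<\lceil K^*/q\rceil$, then $qK<K^*$, and Theorem 1 gives $(\hat l_{K^*}-\hat l_K)/u\to\infty$ in probability. With probability tending to one, no such $K$ is selected.

For (b), apply Theorem 2 with $K=\lceil K^*/(q+1)\rceil$. For $K<K'\le K^*$,
$$
\hat l_{K'}-\hat l_K\le\hat l_{K^*}-\hat l_K=o_p(u).
$$
With probability tending to one, no such $K'$ is selected.

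Formula (5) and Corollary 1 follow from
$$
\frac{p\sigma^2}{u(C^2\wedge T)}=\max\Big[\frac{\sigma^2}{(u/p)C^2},\ \Big\{\frac{\sigma^2}{(u/p)(n^*/u)^{1/3}}\Big\}^{3/2}\Big].\tag{14}
$$

In Corollary 2, $C^2\ge T=N^{1-\gamma/2}$. The exponent of $N$ in $\sigma^2/T^{1/q}$ exceeds one exactly when $\gamma>(2q+2)/(2q+1)$. Since $u=N\log N$, part (a) applies with $q$ and part (b) applies with $q-1$. ∎

### A.4 Proof of Theorem 4

Put $\Psi=p\sigma^2/(C^2\wedge T)$. By (14), condition (6) is equivalent to $\Psi/(N\vee J)\to\infty$. When it holds, apply Theorem 3(a) with $q=1$ and $u=\{\Psi(N\vee J)\}^{1/2}$.

Otherwise, pass to a subsequence on which $\Psi=O(N\vee J)$, and suppose that $v(K)=v(n,N,J,K)$ is consistent. Let $k=\lceil130(\kappa_0+1)\rceil$ and $K_0=3k+1$, with $\kappa_0$ from Lemma 1.

For $2\le K^*\le K_0$, take the true matrices of Theorem 2 with $K=K^*-1$ and $q=1$. Consistency forces, with probability tending to one,
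$$
v(K^*)-v(K^*-1)\le2(\hat l_{K^*}-\hat l_{K^*-1})=O_p(N\vee J).
$$
The law of $n$ does not depend on $M^*$, so we may add these bounds to obtain
$$
\{v(K_0)-v(1)\}\vee0=O_p(N\vee J).\tag{15}
$$

We show that such a penalty fails for a one-factor truth. Fix an integer $L\ge3$. In (12), let $W$ equal $-\log L$ on the intersection of the last $\lfloor N/2\rfloor$ rows and the last $\lfloor J/2\rfloor$ columns. Assumptions 1 and 2 hold with $K^*=1$. The success probability on this block is $\rho=1/(L+1)$.

Suppose that $N\ge J$; otherwise exchange the roles of rows and columns in the fit below. Within the block choose $k$ disjoint batches of columns, each divided into $L$ groups of size $m=\lfloor1/p\rfloor$. This is possible because $pJ\to\infty$.

Call a pair consisting of a row of the block and a batch *good* if it contains exactly one observed success, and that success is the only observed entry of the row in its group. These events are independent, with probability
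$$
L\rho\cdot mp\cdot(1-p)^{m-1}(1-p\rho)^{(L-1)m}\ge\tfrac12\cdot\tfrac12\cdot e^{-1}\cdot e^{-1}>1/30 .
$$

If the success in a good pair lies in group $h_0$, add $\{1-(h-h_0)^2\}\log L$ to the row's natural parameters in each group $h$ of the batch. This is the polynomial device of Alon et al. (1985). It needs three extra factors per batch, with loadings $(1,h,h^2)$. All parameters remain bounded, so the resulting matrix eventually lies in $\mathcal M_{K_0}(C)$.

The success gains $\log\{(L+1)/2\}\ge\frac12\log L$ in log-likelihood. The other observed entries of the pair are failures whose natural parameters have not increased. By the law of large numbers, $\hat l_{K_0}-l^*\ge k(N\vee J)(\log L)/130$ with probability tending to one. Lemma 1 gives $\hat l_1-l^*\le\kappa_0(N\vee J)\log L$ with probability tending to one. Consistency therefore requires
$$
\Pr\{v(K_0)-v(1)\ge2(N\vee J)\log L\}\to1 .
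$$
As $L$ is arbitrary, this contradicts (15). ∎

## Appendix B. Proof of Supporting Lemmas

Let $\Delta_e(\theta)$, for $e$ in a finite ordered set, be polynomials of degree at most two in $\theta\in\mathbb R^D$. Put $S(x)=\tanh(x/2)$ and $s(\theta)=(S\{\Delta_e(\theta)\})_e$. The constants in Lemmas 3 and 4 are absolute.

**Lemma 3.** *Let $r\ge1$ and $0<\epsilon\le1$. A subset of $\{s(\theta):\|s(\theta)\|\le r\}$ whose mutual distances are at least $\epsilon r$ has at most $(\kappa/\epsilon)^{8D}$ points.*

The general covering bound for polynomial images in Zhang and Kileel (2023) contains the logarithm of the ambient dimension, which we need to avoid. We adapt the random separation argument of Dudley (1978).

**Proof.** Take two points $s(\theta),s(\theta')$ of the subset, and put $v_e=(\Delta_e(\theta),\Delta_e(\theta'))$. For functions $\phi$ on $\mathbb R^2$, define
$$
L_e\phi(x)=\tfrac12\{\phi(x+v_e)+\phi(x-v_e)\}-\phi(x).
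$$
The function $f(x)=\{S(x_1)-S(x_2)\}^2$ is even and vanishes at zero. Hence
$$
\sum_eL_ef(0)=\|s(\theta)-s(\theta')\|^2\ge\epsilon^2r^2 .
$$
Since $f$ and its derivatives up to order four are bounded, $\|L_eL_{e'}f\|_\infty\le\kappa a_ea_{e'}$, where $a_e=\|v_e\|^2\wedge1$. Also $\sum_ea_e\le10r^2$, because $x^2\wedge1\le5S(x)^2$.

Let the $\zeta_e$ be independent, equal to each of $\pm1$ with probability $\eta/2$ and to zero otherwise. Then $Ef(\sum_e\zeta_ev_e)=\prod_e(I+\eta L_e)f(0)$. Telescoping twice gives
$$
\prod_e(I+\eta L_e)=I+\eta\sum_eL_e+\eta^2\sum_{e<e'}L_eL_{e'}\prod_{e''>e'}(I+\eta L_{e''}).
$$
The operators commute, and each $I+\eta L_e$ is a contraction in the supremum norm. Thus, for an absolute $\kappa_1\ge1$,
$$
Ef\Big(\sum_e\zeta_ev_e\Big)\ge\eta\epsilon^2r^2-\kappa_1\eta^2r^4=\frac{\epsilon^4}{4\kappa_1}\qquad\text{when }\ \eta=\frac{\epsilon^2}{2\kappa_1r^2}.
$$

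An independent standard logistic variable $\xi$ falls between $x_1$ and $x_2$ with probability $|S(x_1)-S(x_2)|/2\ge f(x)/4$. The random polynomial $\sum_e\zeta_e\Delta_e(\cdot)-\xi$ therefore has opposite signs at $\theta$ and $\theta'$ with probability at least $c\epsilon^4$. Its law does not depend on the pair.

Suppose that the subset has $P\ge e^D$ points, and choose one parameter value for each. By a union bound, some $m=\lceil2\log P/(c\epsilon^4)\rceil$ such polynomials give these values distinct sign vectors in $\{-1,1\}^m$. By Warren (1968), $m\ge D$ polynomials of degree at most two in $D$ variables realize at most $(8em/D)^D$ such vectors. With $x=(\log P)/D$, we obtain $e^x\le\kappa x\epsilon^{-4}\le\kappa e^{x/2}\epsilon^{-4}$, which proves the claim. ∎

**Lemma 4.** *Let $X_e$ be independent random functions on $(-1,1)$, each with finitely many possible realizations. Suppose that for some $\Lambda\ge2$ every realization is $\Lambda$-Lipschitz and $E\{e^{X_e(x)}\}\le e^{-x^2/\Lambda}$ for all $x$. Then $X(s)=\sum_eX_e(s_e)$ satisfies*
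$$
E\exp\Big[\tfrac12\sup_\theta X\{s(\theta)\}\Big]\le\Lambda^{\kappa D}.
$$

**Proof.** For $k\ge1$, consider the vectors $s(\theta)$ with $(k-1)\Lambda\le\|s\|^2<k\Lambda=:r^2$. Let $\epsilon\le1/2$. Lemma 3 partitions them into at most $(\kappa/\epsilon)^{8D}$ cells of diameter at most $2\epsilon r$. In each cell choose $s^0$ with $EX(s^0)\ge\sup_{\rm cell}EX-1$. Then
$$
\sup_{\rm cell}X\le X(s^0)+1+Z,
$$
where $Z$ is the oscillation of $X-EX$ over the cell.

By Hoeffding's lemma, the increments of $X-EX$ have sub-Gaussian norm at most $\kappa\Lambda\|s-s'\|$. For such a process on a set of diameter at most $\delta$ with covering numbers $\mathcal N(x)$, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation by
$$
\kappa\Lambda\Big\{\int_0^\delta\log^{1/2}\mathcal N(x)\,dx+z\delta\Big\}
$$
with probability at least $1-2e^{-z^2}$. Lemma 3 gives $\log\mathcal N(x)\le8D\log(\kappa r/x)$. With that probability, therefore,
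$$
Z\le\kappa\Lambda\epsilon r\big[\{D\log(1/\epsilon)\}^{1/2}+z\big]\le D\log(1/\epsilon)+z^2/2+\kappa^2\Lambda^3\epsilon^2k .
$$

Choose $\epsilon=c\Lambda^{-3/2}$ so that the last term is at most $k/2$. Integration gives $E(e^Z)\le3\epsilon^{-D}e^{k/2}$. By hypothesis, $E\{e^{X(s^0)}\}\le e^{1-k}$. The Cauchy–Schwarz inequality now yields
$$
E\exp\big(\tfrac12\sup_{\rm cell}X\big)\le\kappa\epsilon^{-D/2}e^{-k/4}.
$$
Summing over the cells and over $k$ proves the lemma. ∎

**Proof of Lemma 1.** Condition on the $\omega_{ij}$, and let $e$ run over the observed entries. For $M\in\mathcal M_K(\infty)$, each $\Delta_e$ is a quadratic polynomial in $D=KN+(K+1)J\le3K(N\vee J)$ parameters.

Let $P_e$ and $P_e^*$ be the fitted and true mass functions. Regard
$$
h_e=\tfrac12\log\frac{P_e(y_e)+P^*_e(y_e)}{2P_e^*(y_e)}
$$
as a function of $s_e=S(\Delta_e)$, so that $H=4\sum_eh_e$. The expectation $E(e^{h_e})$ is the Hellinger affinity between $P_e^*$ and $(P_e+P_e^*)/2$. Keeping only the outcome zero in the Hellinger distance gives
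$$
E(e^{h_e})\le1-\{P_e(0)-P_e^*(0)\}^2/32.\tag{16}
$$

*Logistic model.* The fitted and true success probabilities satisfy
$$
\pi-\pi^*=\frac{2\pi^*(1-\pi^*)s_e}{1-(1-2\pi^*)s_e},\qquad \pi^*\wedge(1-\pi^*)\ge e^{-B}/2 .
$$
It follows that $|\pi-\pi^*|\ge e^{-B}|s_e|/4$ and that $h_e$ is $e^{3B}$-Lipschitz. Lemma 4 applies with $X_e=h_e$ and $\Lambda=e^{\kappa B}$, where $\kappa$ is absolute. By Markov's inequality, $\sup H\le\kappa BD$ except with probability $e^{-D}\le e^{-KN}$. A union bound over $K$ gives the result.

*Poisson model.* Put $\rho=\exp(m_e^*)$ and $x=\exp(\Delta_e)$. The probability $P_e(0)=e^{-\rho x}$ is monotone in $\Delta_e$, with slope bounded away from zero on $[-1,1]$. Hence (16) gives $E(e^{h_e})\le1-cs_e^2$. For $y_e=y$, differentiation gives
$$
|dh_e/ds_e|\le\min\{1,x^ye^{\rho(1-x)}\}\,(y+\rho x)\,(x\vee x^{-1})\le\kappa(1+y)^4 .
$$
To check the last inequality for $x\le1$, treat $y=0$ and $y\ge1$ separately. For $1\le x\le(2y/\rho)^2$, bound the minimum by one. For the remaining $x$, use $y\log x\le yx^{1/2}\le\rho x/2$.

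Let $\bar y=\log\{16+n^*/(N\vee J)\}$, so that $\lambda=\log\bar y\ge1$. Define
$$
X_e=h_e1(y_e\le\bar y)-\Pr(y_e>\bar y).
$$
Then $E(e^{X_e})\le e^{-cs_e^2}$, and Lemma 4 applies with $\Lambda=\kappa\bar y^4$. As before, with probability tending to one, $\sup\sum_eX_e\le\kappa\lambda K(N\vee J)$ for all $K$.

Finally, for every $M$,
$$
H-4\sum_eX_e\le\sum_{i,j}\omega_{ij}\big\{4\Pr(y_{ij}>\bar y)-2\cdot1(y_{ij}>\bar y)\log P^*_{ij}(y_{ij})\big\}.
$$
The right-hand side is non-negative and free of $M$. We have $-\log P_{ij}^*(y)\le\kappa(1+y^2)$ and $E\{(1+y_{ij}^2)e^{y_{ij}}\}\le\kappa$. Its unconditional expectation is therefore at most $\kappa n^*e^{-\bar y}\le\kappa(N\vee J)$, and Markov's inequality completes the proof. ∎
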